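# Dimension-Free Risk Bounds for Kolmogorov–Arnold Networks Trained by DP-SGD with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Kolmogorov–Arnold Networks (KANs) trained by differentially private SGD (DP-SGD) deteriorate with the width $m$ and the input dimension $d$. We remove both dependences. For two-layer KANs with tangent margin $\gamma$, clipped DP-SGD has optimization risk $\widetilde O(1/(\gamma^2\eta_{\rm eff}T))$ after $T$ steps of effective size $\eta_{\rm eff}$. This holds for every batch size, every temporal correlation and every width $m\ge\widetilde\Omega(\gamma^{-4})$. The accumulated noise need only have per-coordinate standard deviation $O(\gamma)$, or $O(\sqrt\gamma)$ for cubic splines. The bound keeps one of the five terms in the main theorem of Wang et al. (2026), under weaker conditions. Over the class of networks they consider, its rate, noise threshold and width are all optimal up to logarithms. As an application, we obtain private population risk $\widetilde O(1/(\gamma^3n\epsilon))$, or $\widetilde O(1/(\gamma^{5/2}n\epsilon))$ for cubic splines, in one pass over $n$ samples. The minimax rate $1/(\gamma^2n\epsilon)$ is reached, up to logarithms, on additively separable data, and on all tangent-separable data after a rescaling of the network.

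## 1 Introduction

DP-SGD [4] protects training data by clipping gradients and adding Gaussian noise to every parameter. Correlating the noise over time lets later perturbations cancel earlier ones [5, 6]. In either case the Euclidean norm of the noise grows with the number of parameters, and most utility bounds grow with it.

This is the situation for KANs [3]. Wang et al. [1] study two-layer KANs trained with batch size $B$ and perturbations $\kappa(Z_t-\lambda Z_{t-1})$. Their main theorem bounds the averaged training loss, up to logarithms, by

$$
\frac1{\gamma^2\eta_{\rm eff}T}+\frac1{\gamma\sqrt{BT}}+\eta_{\rm eff}\Big(\frac1B+\frac1T\Big)+\frac{(1-\lambda)c_{\rm eff}}{\gamma\sqrt T}+\big((1-\lambda)^2+\lambda^2\eta_{\rm eff}\big)\eta_{\rm eff}c_{\rm eff}^2\,md, \tag{1}
$$

where $c_{\rm eff}$ is an effective noise scale. The theorem requires an upper bound on $m$, as well as $\eta_{\rm eff}^2\gamma^2T\lesssim B$.

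We show that the first term of (1) suffices. Three obstacles arise: *(i)* the noise carries the iterates far outside the ball in which the network is nearly linear; *(ii)* correlated noise is not a martingale difference sequence; and *(iii)* additive bounds on the sampling error lose the fast rate. We handle them by expanding the network around a moving center, the initialization plus the accumulated noise.

The paper makes the following contributions.

- We prove an optimization bound with no sampling term, no noise term, and no dependence on $m$ or $d$ (Theorem 4.1). It covers arbitrary correlation matrices and needs no projection.
- We prove matching lower bounds on the rate, the noise threshold and the width (Theorem 4.3). The threshold $\sqrt\gamma$ persists even for a fixed entire activation (Proposition 4.4).
- We derive high-probability population bounds (Theorem 5.1), the private rates below (Corollary 5.3), and a minimax lower bound (Proposition 5.4).

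| Setting ($\epsilon\le1$, logarithms omitted) | Population risk | Width |
|---|---|---|
| [1], correlated noise | $\frac1{\gamma\sqrt n}+\frac{\sqrt d}{\gamma^4n\epsilon}$ | $m\asymp\gamma^{-6}$ |
| [1], independent noise, full batch | $\frac{\sqrt d}{\gamma^3n\epsilon}$ | $m\asymp\gamma^{-4}$ |
| This paper, assumptions of [1] | $\frac1{\gamma^3n\epsilon}$ | all $m\gtrsim\gamma^{-4}$ |
| This paper, cubic splines | $\frac1{\gamma^{5/2}n\epsilon}$ | all $m\gtrsim\gamma^{-4}$ |
| This paper, additive margin | $\frac1{\gamma^2n\epsilon}$ (minimax) | all $m\gtrsim\gamma^{-4}$ |
| This paper, rescaled network | $\frac1{\gamma^2n\epsilon}$ (minimax) | all $m\gtrsim\gamma^{-2}$ |

## 2 Related Work

The closest work is [1]. We adopt its model and its treatment of clipping as a reweighting of examples. Its predecessor [2] trains both layers by projected full-batch DP-GD, obtains the rate $\sqrt d/(\gamma^4n\epsilon)$, and argues that private training needs polylogarithmic width. For first-layer training, our results show that no ceiling on the width is needed once the projection leaves room for the noise.

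**Dimension-free private learning.** Unconstrained noisy gradient descent avoids the ambient dimension for generalized linear models [11], and overparameterization is harmless for private random-feature regression [12]. For large-margin halfspaces, the rate $1/(\gamma^2n\epsilon)$ is known through random projections [13, 14, 15]. These algorithms can be run on frozen tangent features, but they then return a linear predictor. In a nonlinear network, noise orthogonal to the features also changes the features. This effect produces the thresholds $\gamma$ and $\sqrt\gamma$.

**Correlated noise.** Koloskova et al. [7] analyze linearly correlated noise through virtual iterates, and [8] separates correlated from independent noise for convex problems. Our noise parameter is the maximum prefix-sum error studied in private counting [9, 10].

**Borrowed techniques.** Subtracting the accumulated noise is a form of the virtual and shifted iterates of [7, 1]. Our comparator argument follows Ji and Telgarsky [16], and lengthening the comparator to absorb the squared step comes from [17]. The rescaling is the lazy scaling of [18]. The new ingredients are the control of the tangent margin along the noise path and the examples showing that this control is sharp.

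## 3 Problem Setting

**Notation and learning problem.** Let $S=\{(x_i,y_i)\}_{i=1}^n\subset[-1,1]^d\times\{\pm1\}$. The cube contains the unit ball used in [1]. With $\ell(z)=\log(1+e^{-z})$, the empirical and population risks are

$$\mathcal L_S(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \mathcal L(f)=\mathbb E_{(x,y)\sim\mathcal P}\,\ell(yf(x)).$$

Norms are Euclidean, and $\|\cdot\|_{2\to\infty}$ is the largest row norm of a matrix. Throughout, $\delta\in(0,1/3)$ and $\gamma\in(0,1]$.

### 3.1 Architecture: Two-layer KANs

Given an activation $\sigma$ and basis functions $b_1,\dots,b_p$, put

$$a(x)=d^{-1/2}\big(b_k(x^{(i)})\big)_{i\le d,\,k\le p}\in\mathbb R^{dp},\qquad \psi(z)=\big(b_k(\sigma(z))\big)_{k\le p}\in\mathbb R^p .$$

The network of [1] is

$$f^1_W(x)=\frac1{\sqrt m}\sum_{j=1}^m\big\langle \mathbf c_j,\psi(\langle w_j,a(x)\rangle)\big\rangle,\qquad W=(w_1,\dots,w_m)\in\mathbb R^{mdp}.$$

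The entries of $W_0$ and $\mathbf c=(\mathbf c_j)_{j\le m}$ are independent standard Gaussians, and only $W$ is trained. We also allow a gain $\alpha\ge1$:

$$f_W=f^1_{W_0}+\alpha\big(f^1_{W_0+(W-W_0)/\alpha}-f^1_{W_0}\big).$$

The main case is $\alpha=1$, where $f_W=f^1_W$. The gain does not change $\nabla f_{W_0}$. We write $\mathcal L_S(W)$ and $\mathcal L(W)$ for the risks of $f_W$.

### 3.2 Algorithm: DP-SGD with General Correlated Noise

Let $M\in\mathbb R^{T\times T}$ be lower triangular and invertible. Let $Z_1,\dots,Z_T$ be standard Gaussian vectors, independent of each other and of everything else.

**Algorithm 1.** For $t=1,\dots,T$:

1. Choose a batch $\mathcal B_t\subseteq[n]$ of size $B$.
2. Clip each $\nabla\ell(y_if_{W_{t-1}}(x_i))$, $i\in\mathcal B_t$, to norm at most $C_{\rm clip}$, and let $v_t$ be the average.
3. Set $\xi_t=\kappa\sum_{\tau\le t}(M^{-1})_{t\tau}Z_\tau$.
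4. Let $W_t$ be the projection of $W_{t-1}-\eta\big(v_t+\frac{C_{\rm clip}}B\xi_t\big)$ onto the ball of radius $R_*\in(0,\infty]$ around $W_0$.

With *random batches*, the $\mathcal B_t$ are independent uniform subsets. In *one pass*, they are disjoint and fixed in advance.

The accumulated noise $N_t=-\frac{\eta C_{\rm clip}}B\sum_{\tau\le t}\xi_\tau$ has law $\mathcal N(0,s_t^2I)$ for some $s_t\ge0$. With $A$ the lower triangular all-ones matrix, the *noise level* is

$$s=\max_{t\le T}s_t=\frac{\eta C_{\rm clip}\kappa}B\,\|AM^{-1}\|_{2\to\infty}. \tag{2}$$

**Special cases.** The choice $M_{t\tau}=\lambda^{t-\tau}$, $\lambda\in[0,1]$, gives $\xi_t=\kappa(Z_t-\lambda Z_{t-1})$ with $Z_0=0$. This is the mechanism of [6, 1], which we call *$\lambda$-noise*. For it, $\|AM^{-1}\|_{2\to\infty}^2=1+(1-\lambda)^2(T-1)$. Independent noise is $\lambda=0$, and non-private training is $\kappa=0$.

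**Assumption 3.1.** The activation and its first two derivatives are bounded on $\mathbb R$. The same holds for each $b_k$ on an interval $\mathcal I\supseteq[-1,1]\cup\operatorname{range}(\sigma)$.

We impose this throughout and fix $K\ge1$ bounding $\|a(x)\|$, $\|\psi\|$, $\|\psi'\|$ and $\|\psi''\|$.

**Assumption 3.2 (Separability).** One of the following holds.

- **(a)** *Tangent margin.* Some unit vector $u$ satisfies $y_i\langle\nabla f_{W_0}(x_i),u\rangle\ge\gamma$ for all $i$.
- **(b)** Condition (a) holds, and $\psi''$ is $K$-Lipschitz.
- **(c)** *Additive margin.* Some unit vector $u_0$ satisfies $y_i\langle a(x_i),u_0\rangle\ge\gamma$ for all $i$. Moreover $\sigma'>0$, and $\sum_k\theta_kb_k(r)=\theta_0r$ on $\mathcal I$ for some unit $\theta\in\mathbb R^p$ and some $\theta_0>0$.

Assumptions 3.1 and 3.2(a) are those of [1]. Cubic B-splines with simple knots, combined with tanh or the sigmoid, meet the structural requirements of both (b) and (c).

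Separability is an event determined by $(S,W_0,\mathbf c)$. In the upper bounds, "with probability at least $1-\delta$" means that the probability that separability holds and the conclusion fails is at most $\delta$. Constants, including those in $\lesssim$, depend only on $K$ and $p$ in cases (a) and (b). In case (c) they also depend on $\sigma$ and $\theta_0$.

## 4 Optimization Risk Bound for General Correlated Noise

### 4.1 Technical Challenges

The network is nearly linear on balls of radius about $m^{1/4}$, whereas $\|N_t\|\approx s_t\sqrt{mdp}$. An argument localized around $W_0$ therefore forces the noise to shrink as $m$ and $d$ grow. The potential $\|W_t-W^*\|^2$ for a fixed comparator $W^*$ also picks up $\|N_t\|^2$, which is where the factor $md$ in (1) comes from.

Moving the comparator with the noise removes this term. It creates a new task: a single direction must separate the tangent features at all the distant points $W_0+N_t$. This can fail, and the level at which it fails depends on the smoothness of $\psi$.

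Finally, treating $v_t$ as a full gradient plus a centered error costs $1/\sqrt{BT}$. We instead bound the losses of the realized batches and pass to the risk only at the end.

### 4.2 Main Theorem

Define

$$G=2K^2\sqrt p,\qquad \rho=\min\{1,C_{\rm clip}/G\},\qquad \eta_{\rm eff}=\rho\eta,\qquad \Lambda=\log\frac{100\,nT}{\delta\rho}.$$

For a sufficiently large constant $C_0$, the *noise tolerance* is

$$s_*=\begin{cases}\min\{1,\alpha\gamma/C_0\}&\text{in case (a)},\\ \min\{1,\alpha\sqrt\gamma/C_0\}&\text{in case (b)},\\ 1&\text{in case (c)}.\end{cases}$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. Run Algorithm 1 with random batches of any size, any $M$, any $C_{\rm clip}>0$, and $\eta_{\rm eff}\le1$. Assume*

$$m\ge C_0\max\Big\{\Lambda,\ \frac{\Lambda^4\log(m/\delta)}{\alpha^2\gamma^4}\Big\},\qquad s\le s_*,\qquad R_*\ge\frac{C_0\Lambda}\gamma+2s\sqrt{mdp}, \tag{3}$$

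*where $R_*=\infty$ is allowed. Then, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\lesssim\frac{\Lambda^2}{\gamma^2\eta_{\rm eff}T}.$$

**Interpretation.** Below the tolerance, the guarantee is the same as without noise. The bound does not involve $m$, $d$ or $B$, even logarithmically. The correlation matrix matters only through the number $s$.

**Remark 4.2 (Comparison with [1]).** Take $\alpha=1$ and $\lambda$-noise, and ignore constants and logarithms. In the notation of (1), $c_{\rm eff}=C_{\rm clip}\kappa/(B\rho)$, so

$$s^2=\eta_{\rm eff}^2c_{\rm eff}^2\big(1+(1-\lambda)^2(T-1)\big).$$

The upper bound on the width in [1] implies $s^2md\lesssim\gamma^{-2}$. Together with $m\gtrsim\gamma^{-4}$, this gives $s\lesssim\gamma/\sqrt d$. It also shows that the radius $R_*\asymp1/\gamma$ used there satisfies (3). Thus Theorem 4.1 applies throughout the regime of [1] and deletes the last four terms of (1). With a larger radius it tolerates noise larger by a factor $\gamma^2\sqrt{md}\gtrsim\sqrt d$, and by a further $\gamma^{-1/2}$ in case (b).

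The next result shows that the theorem is sharp.

**Theorem 4.3.** *Let $q\in\{1,2\}$, $\gamma\le1/2$ and $\omega=(2\gamma)^{-1/q}$. Take $d=p=\alpha=1$, $b_1(r)=r$ and $\sigma(z)=\omega^{-q-1}\sin(\omega z)$, so that $K=1$. Let $S$ consist of $n$ copies of $(1,1)$. With probability at least $1-3e^{-cm}-e^{-1/(8\gamma^2)}$ over the initialization, where $c>0$ is absolute, the following hold.*

1. *Assumption 3.2(a) is satisfied, and so is (b) if $q=2$.*
2. *If $m\le(2\gamma)^{-2-2/q}$, then $\mathcal L_S(W)\ge\ell(2)$ for every $W$.*
3. *For $\lambda$-noise with any $\lambda\in[0,1]$, with $R_*=\infty$ and any $\eta,T,B,\kappa,C_{\rm clip}$,*

$$\mathbb E_Z\,\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\ge\min\Big\{\ell(2),\ \frac{1+\omega^2s^2}{64\,\gamma^2\eta T}\Big\}.$$

When $C_{\rm clip}\ge G$ we have $\eta=\eta_{\rm eff}$. Part 3 then shows that the rate of Theorem 4.1 is optimal, and that it is lost once $s\gg\gamma^{1/q}$. Part 2 shows that the width $\gamma^{-4}$ is necessary in case (a).

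The activation above depends on $\gamma$. Fixing it and assuming more smoothness does not raise the threshold $\sqrt\gamma$.

**Proposition 4.4.** *Take $p=\alpha=1$, $b_1(r)=r$ and $\sigma(z)=\varphi(3z)$, where*

$$\varphi(z)=\cos z+\cos(\sqrt2z)+\sin(\sqrt3z).$$

*Use $\lambda$-noise with $\lambda=1$, noise level $s\in(0,1]$, and $R_*=\infty$. There are absolute constants $C,c>0$ for which the following holds. Suppose $7$ divides $n$, and*

$$m\ge Cs^{-4}\log(n/\delta),\qquad n\ge CT^2(\sqrt m+\eta C_{\rm clip}T)^2/\delta^2 .$$

*Then there is a dataset with $d\le2n$ such that, with probability at least $1-\delta$, Assumption 3.2(b) holds with $\gamma=cs^2$ and yet $\mathcal L_S(W_t)\ge\ell(1)$ for all $1\le t\le T$.*

Both results are proved in Appendix C.

### 4.3 Proof Sketch of Theorem 4.1

The full proof is in Appendix B.

**Step 1: Separate the noise.** Write the unprojected iterate as $W_t=X_t+V_t$ with $X_t=W_0+N_t$. The path $X_t$ is independent of the data, and $V_t=V_{t-1}-\eta v_t$ has no additive noise.

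**Step 2: Transport the margin.** The map $N\mapsto\langle\nabla f_{W_0+N}(x),u\rangle$ is $\widetilde O(m^{-1/2})$-Lipschitz, so it concentrates regardless of the dimension. For $\alpha=1$, its mean differs from its value at $N=0$ by $O(s)$ in case (a) and by $O(s^2)$ in case (b). A union bound over $t$ uses only the marginal law of $N_t$, so temporal dependence plays no role.

**Step 3: Run a deterministic comparator argument.** For $R\asymp\Lambda/\gamma$, the potential $\|V_t-Ru\|^2$ drops at each step by $2\eta_{\rm eff}$ times the batch loss, up to an error $2/T$. This keeps $\|V_t\|\le3R$ and bounds the sum of the batch losses by $R^2/\eta_{\rm eff}$.

**Step 4: Pass to the risk.** A multiplicative martingale inequality replaces the batch losses by $\mathcal L_S$, and the choice of $R_*$ makes the projection inactive.

## 5 Applications

### 5.1 Population Risk

**Theorem 5.1.** *Let $S\sim\mathcal P^n$ and assume the conditions of Theorem 4.1, with either random batches or one pass. With probability at least $1-\delta$,*

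$$\frac1T\sum_{t=0}^{T-1}\mathcal L(W_t)\lesssim\frac{\Lambda^2}{\gamma^2\eta_{\rm eff}T}+\frac{\Lambda^5}{\gamma^2n}.$$

*For one pass the second term can be omitted.*

The stability bound of [1] holds in expectation and needs a further width condition. Theorem 5.1 holds with high probability under (3) alone. Its proof is in Appendix D.

### 5.2 Rates under Privacy Calibration

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in\mathcal O)\le e^\epsilon\mathbb P(\mathcal A(S')\in\mathcal O)+\delta$ for all events $\mathcal O$ and all $S,S'$ that differ by replacing one record. The *participation vector* $\pi\in\{0,1\}^T$ of a record marks the batches that contain it. Let $\Delta=\max_\pi\|M\pi\|$, over the vectors that the batching scheme can produce. The following calibration is standard for matrix mechanisms (cf. [5]).

**Lemma 5.2.** *If $M$ has nonnegative entries, $\epsilon\le1$, and $\kappa=4\Delta\sqrt{\log(1/\delta)}/\epsilon$, then the sequence of iterates of Algorithm 1 is $(\epsilon,\delta)$-DP.*

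**Corollary 5.3.** *Suppose Assumptions 3.1 and 3.2 and the width condition in (3) hold. Take $T=n$, $R_*=\infty$, $C_{\rm clip}\le G$, $\kappa$ as in Lemma 5.2, and $\eta$ such that $s=s_*$. Use either*

- *one pass with $B=1$ and $M=A^{1/2}$, or*
- *random batches with $B\asymp n$ and $\lambda$-noise with $0\le\lambda\le1-n^{-1/2}$.*

*Then the algorithm is $(\epsilon,\delta)$-DP and, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\mathcal L(W_t)=\widetilde O\Big(\frac1{s_*\gamma^2n\epsilon}\Big).$$

For $\alpha=1$ the exponent of $1/\gamma$ is $3$, $5/2$ and $2$ in cases (a), (b) and (c). For $\alpha=1/\gamma$ it is $2$ in every case. No private algorithm does better than exponent $2$.

**Proposition 5.4.** *Let $\sigma$ and the basis be as in case (c). Let $\gamma\le\theta_0/2$, $\epsilon\le1$ and $\delta\le\epsilon/12$. There is $d\asymp\gamma^{-2}$ such that every $(\epsilon,\delta)$-DP algorithm, with an arbitrary function $f$ as output, has*

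$$\mathbb E\,\mathcal L(f)\gtrsim\min\Big\{1,\frac1{\gamma^2n\epsilon}\Big\}$$

*on some distribution with additive margin $\gamma$. If $m\ge C_0\Lambda$, a sample from this distribution also has tangent margin $\gtrsim\gamma$ with probability at least $1-\delta$.*

This is the usual private Assouad argument [20], adapted to KAN features; see [13] for a related bound for halfspaces. The proofs for this subsection are in Appendix E.

**The exponents $3$ and $5/2$.** The calibration of Lemma 5.2 forces $s\ge4\eta C_{\rm clip}T/(n\epsilon)$, by (9) below. Since $1+\omega^2s^2\ge2\omega s$, Theorem 4.3 then gives risk $\gtrsim\min\{1,C_{\rm clip}/(\gamma^{2+1/q}n\epsilon)\}$. So for $\alpha=1$, constant $C_{\rm clip}$ and this calibration, no choice of $\lambda,\eta,T,B$ improves these exponents in the worst case.

**The effect of correlation in one pass.** Take $\eta_{\rm eff}=1$, $C_{\rm clip}\le G$ and $B=\lfloor n/T\rfloor$. Then $s=\widetilde\Theta(TE/(n\epsilon))$, where $E=\Delta\|AM^{-1}\|_{2\to\infty}$. Choosing the largest $T$ with $s\le s_*$ in Theorem 5.1 gives the following upper bounds, up to logarithms.

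| Noise | $E$ | Population risk |
|---|---|---|
| Independent | $\sqrt T$ | $\gamma^{-2}(s_*n\epsilon)^{-2/3}$ |
| $\lambda=1-T^{-1/2}$ | $\le\sqrt2\,T^{1/4}$ | $\gamma^{-2}(s_*n\epsilon)^{-4/5}$ |
| $M=A^{1/2}$ | $\le1+\log T$ | $\gamma^{-2}(s_*n\epsilon)^{-1}$ |

At a fixed privacy budget, correlation thus improves the exponent of the guarantee.

## 6 Discussion and Limitations

**On the projection.** The radius in (3) lets the iterates follow the noise. Privacy comes from clipping and noise alone, so enlarging or removing the projection has no privacy cost. We make no claim about radii below the one in (3).

**Limitations.** In case (b), the smallest sufficient width lies between $\gamma^{-3}$ and $\gamma^{-4}$, and we do not determine it. The examples in Section 4 use trigonometric activations, so a particular choice such as tanh may tolerate more noise. Propositions 4.4 and 5.4 use inputs in the cube rather than the unit ball. The one-pass table compares upper bounds and is not a lower bound for independent noise. As in [1], we fix the second layer, bound trajectory averages, and allow the margin itself to depend on $d$.

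## 7 Conclusion

For two-layer KANs on separable data, the guarantee for DP-SGD is governed by the per-coordinate size of the accumulated noise. Below a sharp threshold, clipped mini-batch training keeps its noiseless rate at every sufficiently large width and in every dimension. Extending the moving-center argument to deep KANs is a natural next step.

# Appendix

## A Useful Lemmas

The logistic loss is convex and decreasing. It satisfies $|\ell'|\le\min\{1,\ell\}$ and $\ell(z)\le\min\{e^{-z},1+|z|\}$. The bound $|\ell'|\le\ell$ implies $\ell(z-1)\le e\,\ell(z)$.

We use two standard inequalities [22, Chapter 2].

- *Gaussian concentration.* If $g\sim\mathcal N(0,I_k)$ and $\phi$ is $L$-Lipschitz, then $\mathbb P(\phi(g)>\mathbb E\phi(g)+L\sqrt{2r})\le e^{-r}$. In particular, $\mathbb P(\|g\|>2\sqrt k)\le e^{-k/2}$.
- *Bernstein's inequality.* An average of $m$ i.i.d. variables of sub-exponential norm at most $L$ deviates from its mean by more than $r\in(0,L]$ with probability at most $2e^{-cmr^2/L^2}$.

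**Lemma A.1.** *For all $W$ and $x$, $\|\nabla f_W(x)\|\le K^2\|\mathbf c\|/\sqrt m$. The map $W\mapsto\nabla f_W(x)$ is Lipschitz with constant $K^3\max_j\|\mathbf c_j\|/(\alpha\sqrt m)$.*

*Proof.* Put $z_j=\langle w_{0,j},a(x)\rangle$ and $\zeta_j=\langle w_j-w_{0,j},a(x)\rangle$. Then

$$\nabla_{w_j}f_W(x)=m^{-1/2}\,\langle\mathbf c_j,\psi'(z_j+\zeta_j/\alpha)\rangle\,a(x). \tag{4}$$

This block has norm at most $K^2\|\mathbf c_j\|/\sqrt m$. It depends only on $w_j$, with Lipschitz constant $K^3\|\mathbf c_j\|/(\alpha\sqrt m)$. Summing squares over $j$ gives both claims. ∎

**Lemma A.2.** *If $Y_t\in[0,Q]$ is adapted to $(\mathcal F_t)$, then with probability at least $1-e^{-\Lambda}$,*

$$\sum_{t=1}^T\mathbb E[Y_t\mid\mathcal F_{t-1}]\le2\sum_{t=1}^TY_t+2Q\Lambda .$$

*Proof.* Write $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$. Since $e^{-r}\le1-r/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_t/Q}\mid\mathcal F_{t-1}]\le e^{-\bar Y_t/(2Q)}$. Hence $\exp\big(\sum_t(\bar Y_t/2-Y_t)/Q\big)$ has mean at most one. Apply Markov's inequality. ∎

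## B Proofs for Optimization

### Step 1: Separate the noise

Until Step 4, $W_t$ denotes the run without projection. Put $X_t=W_0+N_t$ and $V_t=W_t-X_t$. Then $V_0=0$ and $V_t=V_{t-1}-\eta v_t$.

In cases (a) and (b), set $\gamma_0=\gamma/2$. In case (c), with $g\sim\mathcal N(0,1)$, set

$$\mu=\theta_0\min_{0\le r\le2K}\mathbb E\,\sigma'(rg)>0,\qquad \gamma_0=\gamma\min\Big\{\frac12,\frac{\mu}{4\sqrt p}\Big\}.$$

Define

$$F=2K^2\Lambda,\qquad R=\frac{F+1+\Lambda+G^2/2}{\gamma_0},\qquad Q=1+F+3GR,\qquad H=\frac{K^3\big(\sqrt p+\sqrt{2\log(100m/\delta)}\big)}{\alpha\sqrt m}.$$

Then $R\ge\Lambda/\gamma\ge4$ and $R,Q\lesssim\Lambda/\gamma$, with constants that do not involve $C_0$. For $C_0$ large, (3) therefore gives

$$8HR^2\le1,\qquad R_*\ge3R+2s\sqrt{mdp}. \tag{5}$$

### Step 2: Transport the margin

**Lemma B.1.** *If $s\le1$, then $\mathbb E\exp\big(|f_{X_t}(x)|/(2K^2)\big)\le4$ for every fixed $x$ and $t$.*

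*Proof.* Use the notation of (4) with $W=X_t$. The $\zeta_j$ are centered Gaussians of variance at most $K^2$. The vector paired with $\mathbf c_j$ in $f_{X_t}(x)$ is

$$\psi(z_j)+\alpha\big(\psi(z_j+\zeta_j/\alpha)-\psi(z_j)\big),$$

and its norm is at most $K(1+|\zeta_j|)$. Given $W_0$ and $N_t$, the output is thus a centered Gaussian with variance at most $2K^2(1+m^{-1}\sum_j\zeta_j^2)$. By Jensen's inequality applied to the average over $j$,

$$\mathbb E\,e^{\pm f_{X_t}(x)/(2K^2)}\le\mathbb E\exp\Big(\frac{1+m^{-1}\sum_j\zeta_j^2}{4K^2}\Big)\le e^{1/4}\,\mathbb E\,e^{g^2/4}=e^{1/4}\sqrt2<2 .$$

Add the bounds for the two signs. ∎

**Lemma B.2.** *Under Assumption 3.2 and (3), with probability at least $1-\delta/10$ there is a unit vector $u$ such that:*

- **(E1)** *for every $x$, the map $W\mapsto\nabla f_W(x)$ is bounded by $G$ and is $H$-Lipschitz;*
- **(E2)** *$\|N_t\|\le2s\sqrt{mdp}$ for all $t\le T$;*
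- **(E3)** *$|f_{X_t}(x_i)|\le F$ for all $i$ and $0\le t<T$;*
- **(E4)** *$y_i\langle\nabla f_{X_t}(x_i),u\rangle\ge\gamma_0$ for all $i$ and $0\le t<T$.*

*Proof.* Note that $e^{-m/2}\le e^{-\Lambda}\le\delta/(100nT)$. By Gaussian concentration, except with probability $2\delta/100$,

$$\|\mathbf c\|\le2\sqrt{mp},\qquad \max_j\|\mathbf c_j\|\le\sqrt p+\sqrt{2\log(100m/\delta)}. \tag{6}$$

By Lemma A.1, (6) implies (E1). Likewise (E2) fails with probability at most $\delta/100$. By Lemma B.1 and Markov's inequality, (E3) fails with probability at most $4nTe^{-\Lambda}\le4\delta/100$. It remains to show that, on (6), each inequality in (E4) fails with probability at most $e^{-\Lambda}$. Fix $i$ and $t$.

*Cases (a) and (b).* Let $q=1$ in case (a) and $q=2$ in case (b). Condition on $(S,W_0,\mathbf c)$ satisfying separability and (6), and let $u$ be the maximum-margin direction. The noise is independent of these variables. In (4), $\zeta_j/\alpha$ is therefore a centered Gaussian with standard deviation at most $Ks/\alpha$. Consequently

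$$\big\|\mathbb E\,\psi'(z_j+\zeta_j/\alpha)-\psi'(z_j)\big\|\le K(Ks/\alpha)^q .$$

For $q=1$ this follows from $\|\psi''\|\le K$. For $q=2$ it follows from Taylor's formula, because the linear term has mean zero and $\psi''$ is $K$-Lipschitz. By (4), (6) and $s\le\alpha\gamma^{1/q}/C_0$,

$$\big\|\mathbb E\,\nabla f_{X_t}(x_i)-\nabla f_{W_0}(x_i)\big\|\le G(Ks/\alpha)^q\le\gamma/4 .$$

So $y_i\langle\nabla f_{X_t}(x_i),u\rangle$ has mean at least $3\gamma/4$. It is an $H$-Lipschitz function of $N_t\sim\mathcal N(0,s_t^2I)$. Except with probability $e^{-\Lambda}$, it is therefore at least $3\gamma/4-sH\sqrt{2\Lambda}$. This is at least $\gamma/2$, since $s\le1$ and $H\le\gamma^2/(8\Lambda^2)$ by (5).

*Case (c).* Let $\nu^2=\sum_j\langle\mathbf c_j,\theta\rangle^2$, and let $u$ have blocks $\langle\mathbf c_j,\theta\rangle u_0/\nu$. By (4),

$$y_i\langle\nabla f_{X_t}(x_i),u\rangle=y_i\langle a(x_i),u_0\rangle\cdot\frac{\sqrt m}\nu\cdot\frac1m\sum_j\langle\mathbf c_j,\theta\rangle\langle\mathbf c_j,\psi'(z_j+\zeta_j/\alpha)\rangle .$$

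Given $S$, the summands are i.i.d. with sub-exponential norm $\lesssim K$. Their mean is $\theta_0\,\mathbb E\,\sigma'(z_j+\zeta_j/\alpha)$. This is at least $\mu$, because the argument is a centered Gaussian of variance at most $2K^2$. By Bernstein's inequality and $m\ge C_0\Lambda$, the average is at least $\mu/2$ except with probability $e^{-\Lambda}$. On (6) we have $\nu\le2\sqrt{mp}$, so the product is at least $\gamma_0$.

The total failure probability is at most $8\delta/100$. ∎

### Step 3: A deterministic comparator argument

Write $\widehat L_t=B^{-1}\sum_{i\in\mathcal B_t}\ell(y_if_{W_{t-1}}(x_i))$ for the batch loss.

**Lemma B.3.** *Assume (E1), (E3), (E4), (5) and $\eta_{\rm eff}\le1$. For every sequence of batches,*

$$\max_{t\le T}\|V_t\|\le3R,\qquad \sum_{t=1}^T\widehat L_t\le\frac{R^2}{\eta_{\rm eff}}.$$

*Proof.* Let $D_t=\|V_t-Ru\|^2$, so that $D_0=R^2$. Suppose inductively that $\|V_\tau\|\le3R$ for all $\tau<t$. Abbreviate $W=W_{t-1}$, $X=X_{t-1}$, $V=V_{t-1}$ and $h_i=y_if_W(x_i)$.

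By (E1), every loss gradient has norm at most $G$, so its clipping factor $\rho_i$ lies in $[\rho,1]$. Thus

$$-\eta v_t=\sum_{i\in\mathcal B_t}\beta_i\,y_i\nabla f_W(x_i),\qquad \beta_i=\frac\eta B\,\rho_i\,|\ell'(h_i)|\ge0 .$$

We have both $\|\eta v_t\|\le G\sum_i\beta_i$ and $\|\eta v_t\|\le\eta\min\{C_{\rm clip},G\}=\eta_{\rm eff}G\le G$. Multiplying these gives

$$\|\eta v_t\|^2\le G^2\sum_i\beta_i. \tag{7}$$

Taylor's formula at $W$, together with (E1) and (E3), gives

$$y_i\langle\nabla f_W(x_i),V\rangle\le h_i-y_if_X(x_i)+\tfrac H2\|V\|^2\le h_i+F+\tfrac92HR^2 .$$

By (E1) and (E4),

$$y_i\langle\nabla f_W(x_i),Ru\rangle\ge R\gamma_0-3HR^2 .$$

Subtracting, and using (5) and the definition of $R$,

$$y_i\langle\nabla f_W(x_i),V-Ru\rangle\le h_i+F+1-R\gamma_0=h_i-\Lambda-G^2/2. \tag{8}$$

Now (7) and (8) yield

$$D_t-D_{t-1}=2\langle-\eta v_t,V-Ru\rangle+\|\eta v_t\|^2\le2\sum_i\beta_i(h_i-\Lambda).$$

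By convexity, $|\ell'(h)|(h-\Lambda)=\ell'(h)(\Lambda-h)\le\ell(\Lambda)-\ell(h)$. Also $\eta\,\ell(\Lambda)\le\eta e^{-\Lambda}\le\eta\rho/T\le1/T$. Since $\rho\le\rho_i\le1$, we obtain

$$D_t-D_{t-1}\le\frac2T-2\eta_{\rm eff}\widehat L_t .$$

The same inequality holds at all earlier steps, so

$$D_t+2\eta_{\rm eff}\sum_{\tau\le t}\widehat L_\tau\le R^2+2\le2R^2 .$$

Hence $\|V_t\|\le(1+\sqrt2)R\le3R$, which closes the induction. Taking $t=T$ gives the loss bound. ∎

### Step 4: Pass to the risk

*Proof of Theorem 4.1.* Let $\mathcal F_t$ be generated by $S$, the initialization, all of $Z_1,\dots,Z_T$, and $\mathcal B_1,\dots,\mathcal B_t$. Put

$$Y_t=\frac1B\sum_{i\in\mathcal B_t}\min\{\ell(y_if_{W_{t-1}}(x_i)),Q\}.$$

The batch $\mathcal B_t$ is independent of $\mathcal F_{t-1}$, so $\mathbb E[Y_t\mid\mathcal F_{t-1}]$ is the same average taken over all of $S$.

On the event of Lemma B.2, Lemma B.3 gives $|f_{W_{t-1}}(x_i)|\le F+3GR$ for every $i$. The truncation is then inactive, so $Y_t=\widehat L_t$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mathcal L_S(W_{t-1})$. Intersecting with the event of Lemma A.2,

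$$\sum_{t=0}^{T-1}\mathcal L_S(W_t)\le\frac{2R^2}{\eta_{\rm eff}}+2Q\Lambda\lesssim\frac{\Lambda^2}{\gamma^2\eta_{\rm eff}} .$$

Finally, (E2) and (5) give $\|W_t-W_0\|\le3R+2s\sqrt{mdp}\le R_*$ for all $t$. By induction on $t$, the projected run coincides with the unprojected one. The total failure probability is at most $11\delta/100$. ∎

## C Proofs for Sharpness

*Proof of Theorem 4.3.* The derivatives of $\sigma$ of orders $0,\dots,q+1$ are bounded by one. Write $f_W$ for $f_W(1)$. Since $\omega^{-q}=2\gamma$,

$$f_W=\frac{2\gamma}{\omega\sqrt m}\sum_j\mathbf c_j\sin(\omega w_j),\qquad \|\nabla f_W\|^2=\frac{4\gamma^2}m\sum_j\mathbf c_j^2\cos^2(\omega w_j).$$

At $W_0$, each term $\mathbf c_j^2\cos^2(\omega w_{0,j})$ has mean at least $1/2$. Given $W_0$, the output $f_{W_0}$ is a centered Gaussian of variance at most $4\gamma^2$. Hence, with the stated probability,

$$\|\nabla f_{W_0}\|\ge\gamma,\qquad \|\mathbf c\|\le2\sqrt m,\qquad f_{W_0}\le1 .$$

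The first inequality proves part 1. The second gives $|f_W|\le2\sqrt m\,(2\gamma)^{1+1/q}$, which proves part 2. It also gives $\|\nabla f_W\|\le4\gamma$ for all $W$, and hence $\|v_{t+1}\|\le4\gamma\,\ell(f_{W_t})$.

For part 3, let $\varsigma=\eta C_{\rm clip}\kappa/B$ and use the shifted iterate $U_t=W_t+\varsigma Z_t$ of [1]. It satisfies

$$U_{t+1}=U_t-(1-\lambda)\varsigma Z_t-\eta v_{t+1},$$

and $U_t$ is independent of $Z_t$. For fixed $W$ and standard Gaussian $Z$, we have $\mathbb Ef_{W+rZ}=e^{-\omega^2r^2/2}f_W$. Put

$$\chi=\omega^2\varsigma^2/2,\qquad \chi'=(1-\lambda)^2\chi,\qquad l_t=\mathbb E\,\ell(f_{W_t}).$$

Since $f$ is $4\gamma$-Lipschitz in $W$, we get $\mathbb Ef_{U_1}\le1+16\gamma^2\eta l_0$. For $t\ge1$,

$$\mathbb Ef_{U_{t+1}}\le e^{-\chi'}\,\mathbb Ef_{U_t}+16\gamma^2\eta l_t,\qquad \mathbb Ef_{W_t}=e^{-\chi}\,\mathbb Ef_{U_t}.$$

Let $\bar f$ and $\bar l$ be the averages of $\mathbb Ef_{W_t}$ and $l_t$ over $0\le t<T$. Unrolling the recursion gives

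$$\bar f\le1+16\gamma^2\eta\,\Gamma\,\bar l,\qquad \Gamma=e^{-\chi}\sum_{k=0}^{T-1}e^{-k\chi'} .$$

We have $\Gamma\le T$ and $\chi\Gamma\le T/e$. Also $\chi'\Gamma\le1$, because $\chi\ge\chi'$ and $r/(e^r-1)\le1$ for $r>0$. By (2), $\omega^2s^2\le2\chi+2\chi'T$. Therefore $(1+\omega^2s^2)\Gamma\le4T$.

If $\bar f\le2$, Jensen's inequality gives $\bar l\ge\ell(2)$. Otherwise

$$\bar l\ge\frac1{16\gamma^2\eta\Gamma}\ge\frac{1+\omega^2s^2}{64\gamma^2\eta T}.\qquad∎$$

*Proof of Proposition 4.4.* We build three groups of points whose averaged features are linearly independent when the weights have variance $1$, but cancel when they have variance $1+s^2$.

**The data.** Let $d\in(n,2n]$ be a power of two. Let $\mathbf e_0,\dots,\mathbf e_n$ be orthonormal vectors with entries $\pm d^{-1/2}$, taken from a Hadamard matrix. Split $[n]$ into groups $k=1,2,3$ as follows.

| Group $k$ | Size | Label | $\iota_k$ | $t_k$ |
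|---|---|---|---|---|
| 1 | $n/7$ | $+1$ | $+1$ | $1$ |
| 2 | $3n/7$ | $-1$ | $+1$ | $2/3$ |
| 3 | $3n/7$ | $+1$ | $-1$ | $1/3$ |

Put $\vartheta=1/(1+s^2)\in[1/2,1)$ and $r_k=\sqrt{2\vartheta\log(1/t_k)}<2$. For $i$ in group $k$, let

$$x_i=\sqrt d\,(\iota_k\mathbf e_0+r_k\mathbf e_i)/3\in[-1,1]^d .$$

A unit with weight $w$ then outputs $\varphi(\iota_k\langle w,\mathbf e_0\rangle+r_k\langle w,\mathbf e_i\rangle)$. For $g\sim\mathcal N(0,v)$ and $\tau_k=t_k^{v\vartheta}$,

$$\varphi_{k,v}(z):=\mathbb E\,\varphi(\iota_kz+r_kg)=\tau_k\cos z+\tau_k^2\cos(\sqrt2z)+\iota_k\tau_k^3\sin(\sqrt3z).$$

**The margin at initialization.** For $v=1$, the matrix with rows $(\tau_k,\tau_k^2,\iota_k\tau_k^3)$ has entries bounded by one and determinant

$$\tau_2^2\tau_3(1-\tau_2)\big(2^{-\vartheta}+3^{-\vartheta}+6^{-\vartheta}-1\big).$$

The last factor is at least $2^{1-\vartheta}-1$, because $\frac12+\frac13+\frac16=1$. So the determinant is $\gtrsim s^2$.

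The functions $\sin z$, $\sin(\sqrt2z)$ and $\cos(\sqrt3z)$ are linearly independent in $L^2(\mathcal N(0,1))$. Their span therefore contains a function $\Phi$ with $\|\Phi\|_\infty\lesssim s^{-2}$ such that $\mathbb E_{z\sim\mathcal N(0,1)}[\varphi_{k,1}'(z)\Phi(z)]$ equals the label of group $k$, for each $k$.

Let $\tilde u$ have blocks $m^{-1/2}\mathbf c_j\Phi(\langle w_{0,j},\mathbf e_0\rangle)\,\mathbf e_0$. Then $\langle\nabla f_{W_0}(x_i),\tilde u\rangle$ is an average of $m$ i.i.d. variables with mean $y_i$ and sub-exponential norm $\lesssim s^{-2}$. By Bernstein's inequality and Gaussian concentration, with probability at least $1-\delta/2$, all $n$ averages are within $1/2$ of their means and $\|\tilde u\|\le2\|\Phi\|_\infty$. Normalizing $\tilde u$ gives margin at least $cs^2$.

**The loss along the trajectory.** Fix $t\ge1$. Since $\lambda=1$, we have $X_t=W_0-sZ_t\sim\mathcal N(0,vI)$ with $v=1+s^2$. For this $v$ we have $\tau_k=t_k$, and direct substitution gives

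$$\varphi_{1,v}-3\varphi_{2,v}+3\varphi_{3,v}\equiv0 .$$

Writing $k(i)$ for the group of $i$, define

$$P_j(z)=\frac1n\sum_iy_i\,\varphi\big(\iota_{k(i)}z+r_{k(i)}\langle X_{t,j},\mathbf e_i\rangle\big).$$

This is a combination of the six functions $\cos(\sqrt lz)$ and $\sin(\sqrt lz)$, $l=1,2,3$. Each coefficient is an average of $n$ independent variables bounded by one, and it has mean zero by the identity above. Thus $\mathbb E\|P_j\|_\infty\le6/\sqrt n$.

By Bessel's inequality, $n^{-1}\sum_i|\langle V_{t,j},\mathbf e_i\rangle|\le\|V_{t,j}\|/\sqrt n$. Since $\varphi$ is Lipschitz,

$$\Big|\frac1n\sum_iy_if_{W_t}(x_i)\Big|\lesssim\frac1{\sqrt m}\sum_j|\mathbf c_j|\Big(\|P_j\|_\infty+\frac{\|V_{t,j}\|}{\sqrt n}\Big).$$

Clipping gives $\|V_t\|\le\eta C_{\rm clip}T$, and $P_j$ is independent of $\mathbf c$. So the right side has expectation $\lesssim(\sqrt m+\eta C_{\rm clip}T)/\sqrt n$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the left side is at most one for all $1\le t\le T$. Jensen's inequality then gives $\mathcal L_S(W_t)\ge\ell(1)$. ∎

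## D Proofs for Population Risk

We use the following form of [19, Theorem 1], obtained by applying the AM–GM inequality to its cross term.

**Lemma D.1.** *Let a nonnegative loss have a $1$-Lipschitz derivative and be bounded by $Q$ on a class $\mathcal H$. Let*

$$\mathfrak R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\Big|\sum_i\pm h(x_i)\Big|,$$

*where the signs are independent and uniform. With probability at least $1-e^{-\Lambda}$ over $S$, every $h\in\mathcal H$ satisfies*

$$\mathcal L(h)\le2\mathcal L_S(h)+C\big(\mathfrak R_n^2\log^3(64n)+Q\Lambda/n\big),$$

*where $C$ is an absolute constant.*

*Proof of Theorem 5.1.* As in Appendix B, it suffices to treat the unprojected run. Lemmas B.2 and B.3 apply to both batching schemes. Put

$$J_t=\mathbb E_x\big(|f_{X_t}(x)|-F\big)_+ .$$

Integrating the tail bound from Lemma B.1 gives $\mathbb EJ_t\le8K^2e^{-\Lambda}$. By Markov's inequality, $\sum_{t<T}J_t\le K^2/n$ except with probability $8\delta/100$.

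*One pass.* Let $\mathcal F_t$ be generated by the initialization, all the noise, and the examples in $\mathcal B_1,\dots,\mathcal B_t$. Define $Y_t$ as in Step 4. The examples in $\mathcal B_t$ are independent of $\mathcal F_{t-1}$, so

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\mathbb E_{(x,y)}\min\{\ell(yf_{W_{t-1}}(x)),Q\}.$$

On the event of Lemma B.2 we have $\ell(yf_{W_t}(x))\le Q+(|f_{X_t}(x)|-F)_+$ for all $(x,y)$. Hence $\mathcal L(W_{t-1})\le\mathbb E[Y_t\mid\mathcal F_{t-1}]+J_{t-1}$. Lemmas A.2 and B.3 now give

$$\sum_{t<T}\mathcal L(W_t)\le\frac{2R^2}{\eta_{\rm eff}}+2Q\Lambda+\frac{K^2}n\lesssim\frac{\Lambda^2}{\gamma^2\eta_{\rm eff}} .$$

*Random batches.* Condition on the noise and on an initialization satisfying (6). Both are independent of $S$. Let $\tilde f_t$ be $f_{X_t}$ truncated to $[-F,F]$, and define

$$\mathcal H_t=\big\{\tilde f_t+\langle\nabla f_{X_t},V\rangle:\ \|V\|\le3R\big\}.$$

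This class does not depend on $S$. Its losses are at most $Q$, and $\mathfrak R_n\le(F+3GR)/\sqrt n$. Apply Lemma D.1 to each $\mathcal H_t$ with $t<T$, at a total failure probability of at most $\delta/100$.

On the event of Lemma B.2, the function $h_t=\tilde f_t+\langle\nabla f_{X_t},V_t\rangle$ lies in $\mathcal H_t$. By (E1) and (5),

$$|f_{W_t}(x)-h_t(x)|\le1+\big(|f_{X_t}(x)|-F\big)_+ .$$

The last term vanishes on $S$ by (E3). Using $\ell(z-1)\le e\,\ell(z)$ and $|\ell'|\le1$, we get

$$\mathcal L(W_t)\le e\,\mathcal L(h_t)+J_t,\qquad \mathcal L_S(h_t)\le e\,\mathcal L_S(W_t).$$

Therefore $\mathcal L(W_t)\lesssim\mathcal L_S(W_t)+\Lambda^5/(\gamma^2n)+J_t$. Average over $t$ and insert the bound of Step 4. In both schemes the failure probabilities sum to less than $\delta$. ∎

## E Privacy Calibration and the Minimax Bound

*Proof of Lemma 5.2.* Fix the initialization and the batches, which do not depend on the data. Let $\pi$ be the participation vector of the replaced record. Put $\Sigma_t=Bv_t/C_{\rm clip}$ and

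$$O_t=\sum_{\tau\le t}M_{t\tau}(\Sigma_\tau+\xi_\tau)=\sum_{\tau\le t}M_{t\tau}\Sigma_\tau+\kappa Z_t .$$

Since $M$ is lower triangular and invertible, $O_1,\dots,O_t$ determine $W_1,\dots,W_t$. Given $O_1,\dots,O_{t-1}$, the release $O_t$ is a Gaussian mechanism with sensitivity at most $2(M\pi)_t$. Its Rényi divergence of order $r>1$ is thus at most $2r(M\pi)_t^2/\kappa^2$.

By adaptive composition [21], the whole sequence has divergence at most $r\varrho$, where $\varrho=2\Delta^2/\kappa^2=\epsilon^2/(8\log(1/\delta))$. This implies $\big(r\varrho+\frac{\log(1/\delta)}{r-1},\delta\big)$-DP [21]. Optimizing over $r$ gives the privacy parameter

$$\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon.\qquad∎$$

*Proof of Corollary 5.3.* Recall that $E=\Delta\|AM^{-1}\|_{2\to\infty}$. Some record participates at least $BT/n$ times. For its participation vector, Cauchy–Schwarz gives $\|\pi\|_1=(AM^{-1}M\pi)_T\le E$. Together with (2), this shows that for any $T$ and $B$,

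$$s=\frac{4\eta C_{\rm clip}E\sqrt{\log(1/\delta)}}{B\epsilon},\qquad E\ge\frac{BT}n. \tag{9}$$

For $C_{\rm clip}\le G$ we have $\eta C_{\rm clip}=G\eta_{\rm eff}$. With $T=n$ and $s=s_*$,

$$\eta_{\rm eff}=\frac{s_*\epsilon}{4G\sqrt{\log(1/\delta)}}\cdot\frac BE\le1 .$$

The matrix $A^{1/2}$ is Toeplitz, with $k$-th subdiagonal $\binom{2k}k4^{-k}\in(0,(k+1)^{-1/2}]$; see [9]. Its rows and columns thus have squared norm at most $1+\log n$. In one pass $\Delta$ is the largest column norm, so $E/B\le1+\log n$ in the first setting.

In the second setting, $\Delta\le\sqrt n/(1-\lambda)$ and $\|AM^{-1}\|_{2\to\infty}\le(1-\lambda)\sqrt{2n}$. Hence $E/B\lesssim1$.

In both settings $\eta_{\rm eff}T=\widetilde\Omega(s_*n\epsilon)$. Apply Theorem 5.1 and use $s_*\epsilon\le1$. ∎

*Proof of Proposition 5.4.* Let $d\ge4$ be the largest power of two not exceeding $\theta_0^2/\gamma^2$. Let $x_1,\dots,x_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and put

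$$\beta=\min\Big\{\frac1{d-1},\frac1{4n\epsilon}\Big\}.$$

For $\tau\in\{\pm1\}^d$ with $\tau_d=1$, let $\mathcal P_\tau$ give mass $\beta$ to each $(x_l,\tau_l)$ with $l<d$, and the remaining mass to $(x_d,1)$.

The vector $u_0=(d^{-1}\sum_l\tau_lx_l)\otimes\theta$ has norm one, and $\tau_l\langle a(x_l),u_0\rangle=\theta_0/\sqrt d\ge\gamma$. So $\mathcal P_\tau$ has additive margin $\gamma$. The claim about the tangent margin is case (c) of (E4) at $t=0$, whose proof uses only $m\ge C_0\Lambda$.

Fix $l<d$ and two sign vectors that differ only at $l$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the output when $\tau_l=1$ and $\tau_l=-1$. Couple the two samples by using the same inputs. They differ in $\mathrm{Bin}(n,\beta)$ records, and this number exceeds $1/\epsilon$ with probability at most $1/4$.

For datasets differing in $r\le1/\epsilon$ records, iterating the definition of privacy gives a multiplicative factor $e^{r\epsilon}\le e$ and an additive term at most $re^{r\epsilon}\delta\le1/4$. Therefore

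$$\mathbb P_+(f(x_l)>0)\le e\,\mathbb P_-(f(x_l)>0)+\tfrac12 .$$

It follows that $\mathbb P_+(f(x_l)\le0)+\mathbb P_-(f(x_l)>0)\ge1/(2e)$. Each of these errors incurs loss at least $\log2$ at $x_l$. Averaging over $\tau$ and summing over $l<d$ shows that, for some $\tau$,

$$\mathbb E\,\mathcal L(f)\ge\frac{\log2}{4e}\,(d-1)\beta\gtrsim\min\Big\{1,\frac1{\gamma^2n\epsilon}\Big\}.\qquad∎$$
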